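\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\opC}{\mathbb{C}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Bset}{\mathcal{B}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Qset}{\mathcal{Q}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\svec}{\mathbf{s}}
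\newcommand{\vvec}{\mathbf{v}}
\newcommand{\wvec}{\mathbf{w}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\Svec}{\mathbf{S}}
\newcommand{\Yvec}{\mathbf{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}

\title{The Arbitrarily Varying Gaussian Primitive Relay Channel with Jamming at Both Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian primitive relay channel with arbitrary channel matrices, when the relay and the destination each suffer an arbitrarily varying additive state with its own power constraint. Neither degradedness nor frequency division is assumed. When the states are the only disturbance, we show that the random code capacity equals the cutset bound, and we determine the deterministic code capacity outside an explicit discrete set of values of the state constraint at the relay. The deterministic formula differs from the cutset bound in two ways. The signal must be stronger than the state at one of the receivers, and the rate of the relay link is divided by an integer, the number of codewords that the jammer can make indistinguishable to the relay. With additional independent Gaussian noise we obtain bounds. They give the capacity under sender frequency division, outside the same discrete set, and for single-antenna channels with sufficiently strong jamming.

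We also treat the full-duplex multiple-antenna relay channel, with no background noise and with state constraints imposed on windows of growing, sublinear length. There, both capacities equal the cutset bound.
\end{abstract}

\section{Introduction}

In a primitive relay channel \cite{Kim}, the relay assists the destination through a noiseless link of rate $C_1$. The Gaussian version is
\begin{align}
Y_{0,i}=H_0X_i+S_{0,i}\,,\qquad Y_{1,i}=H_1X_i+S_{1,i}\,,
\label{eq:intro}
\end{align}
where the input $X_i$ is a vector of average power at most $\Omega$, the destination observes $Y_{0,i}$, and the relay observes $Y_{1,i}$. When $\Svec_0$ and $\Svec_1$ are independent white Gaussian noises, no general capacity formula is known, even for scalar signals. The cutset bound of Cover and El Gamal \cite{CEG} is not tight in general \cite{WO}, and in the symmetric scalar case no finite $C_1$ gives the rate of full cooperation \cite{WBO}. One solvable case is sender frequency division (SFD), where the relay and the destination hear different components of the input \cite{EGZ}.

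The disturbance may instead come from a jammer, about whose signal only a power limit is known. For the Gaussian arbitrarily varying channel (AVC) without a relay, Hughes and Narayan found the capacity of random codes, in which the terminals share randomness \cite{HN87,HN88}. Csisz\'ar and Narayan \cite{CN91} showed that, in the scalar case, deterministic codes attain this value if the sender is stronger than the jammer, and attain no positive rate otherwise.

Pereg and Steinberg \cite{PS18,PS19} studied the arbitrarily varying relay channel (AVRC). For primitive channels, they gave partial decode-forward and cutset bounds, and found the capacity under strong degradedness assumptions and in a Gaussian SFD model whose relay is not jammed. Their deterministic codes first deliver a code index to the relay. This leaves two questions. What is the capacity without degradedness or frequency division? And how much is the relay worth when the jammer can imitate the sender at the relay, so that no index can be delivered?

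In this work, we answer both questions for the channel (\ref{eq:intro}), with any matrices $H_0,H_1$ and with arbitrary state sequences of powers at most $\Lambda_0$ and $\Lambda_1$. For a Gaussian input of covariance $K$, let $\sD(K)$ and $\sJ(K)$ be the infima of $I(X;Y_0)$ and $I(X;Y_0,Y_1)$ over Gaussian states of these powers. Let $P_j(K)=\tr(H_jKH_j^T)$ be the received powers. We show that the random code capacity and the deterministic code capacity are, respectively,
\begin{align}
\opC^\star&=\max_{\tr K\le\Omega}\ \min\left\{\sD(K)+C_1\,,\;\sJ(K)\right\}\,,
\label{eq:introR}\\
\opC&=\sup_{\substack{\tr K\le\Omega\,:\\ P_0(K)>\Lambda_0\text{ or }P_1(K)>\Lambda_1}}
\min\left\{\sD(K)+\frac{C_1}{1+\lfloor\Lambda_1/P_1(K)\rfloor}\,,\;\sJ(K)\right\}\,.
\label{eq:introD}
\end{align}
The converse part of (\ref{eq:introD}) excludes one arithmetic progression of values of $\Lambda_1$, given in Definition~\ref{def:exc}. Thus, the jammed channel can be solved in a generality that is not available for independent noises. The deterministic code capacity can lie strictly between zero and $\opC^\star$. In Example~\ref{ex}, a link that gives full cooperation with random codes is of no use at all with deterministic codes. If independent background noise is added, the model contains the classical open problem. We then give bounds, and identify two families for which they meet.

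Several of the ideas we use are known. Correlating the noises to lower a cooperative bound is due to Sato \cite{Sato}; see \cite{ZJGC} for scalar relay channels with correlated noises. For fixed and known noise covariances, the matrix identity behind (\ref{eq:introR}) comes from the Gaussian wiretap channel \cite{LS,KW,BLPS}, and its connection to partial decode-forward was found by Gerdes et al.\ \cite{GHWU}. The best rate split depends on these covariances, which our sender does not know. We therefore draw the split at random in every symbol. The closest precedent for (\ref{eq:introD}) is an example of Kosut and Kliewer \cite[Section IX]{KK}, a finite-alphabet network of independent links without constraints. The idea that a node behind a symmetrizable channel must divide its outgoing rate among a list of messages is theirs. The list size is that of the single-user AVC \cite{Hughes,HK19}. Under power constraints, however, a code index cannot be sent in a short prefix without spending a fixed share of the energy, as the jammer may concentrate on the prefix. Following Hosseinigoki and Kosut \cite{HK20}, we signal the index by silent segments. Our Lemma~\ref{lem:onoff} shows that an arbitrarily small fraction of silence gives the smallest possible list, whatever the rate of the accompanying code.

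Our second model is the full-duplex multiple-antenna relay channel, again with no background noise. We impose the state constraints on windows whose length tends to infinity and is negligible compared with the blocklength, and show that deterministic codes achieve the cutset bound. We make no claim about the full-duplex channel with a single state constraint over the whole transmission, which is the first model of \cite{PS18}.

\section{Definitions}

\subsection{Notation}
Logarithms are natural and rates are in nats. Boldface letters denote sequences of vectors, $\xvec=(x_1,\ldots,x_n)$, with $\norm{\xvec}^2=\sum_i\norm{x_i}^2$. A matrix acts on a sequence symbol by symbol. We write $A\preceq B$ if $B-A$ is positive semidefinite, $[1:q]=\{1,\ldots,q\}$, and $\sC(x)=\frac12\log(1+x)$. For $A\succeq0$ and $N\succ0$, let
\begin{align}
\psi(A,N)=\frac12\log\frac{\det(A+N)}{\det N}\,.
\end{align}
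This function is nonnegative, concave and nondecreasing in $A$, and convex and nonincreasing in $N$ \cite{DC}.

\subsection{Channel Description}
The Gaussian primitive AVRC is given by
\begin{align}
\Yvec_j=H_j\mathbf{X}+\svec_j+\mathbf{Z}_j\,,\qquad j=0,1\,,
\end{align}
where $j=0$ is the destination, $j=1$ is the relay, and $H_j$ is a real $r_j\times d$ matrix. The background noise vectors $Z_{j,i}\sim\mathcal N(0,\sigma_j^2I)$ are all independent. A state pair $\svec=(\svec_0,\svec_1)$ is \emph{admissible} if $\norm{\svec_j}^2\le n\Lambda_j$ for $j=0,1$. We assume throughout that $\Omega>0$, $C_1>0$ and $\Lambda_j+\sigma_j^2>0$. The channel is \emph{purely jammed} if $\sigma_0=\sigma_1=0$. Let $H$ be the matrix formed by stacking $H_0$ on $H_1$.

\subsection{Coding}
A code of rate $R$ and length $n$ has a message set $\Mset$ with $|\Mset|\ge e^{nR}$, codewords $\xvec(m)$ with $\norm{\xvec(m)}^2\le n\Omega$, a relay function $L=f_1(\Yvec_1)$ taking at most $e^{nC_1}$ values, and a decoder $g(\Yvec_0,L)$. Let $P_{e|\svec}$ be the probability of error given the state pair $\svec$, for a uniformly distributed message. A rate is achievable if for every $\eps>0$ and all large $n$, some code has $P_{e|\svec}\le\eps$ for all admissible $\svec$. The capacity $\opC$ is the supremum of the achievable rates.

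A random code is a probability mass function on a collection of codes. Its error probability given $\svec$ is the mean of $P_{e|\svec}$, and the resulting capacity is denoted by $\opC^\star$. These definitions follow \cite{PS18}.

\section{Main Results}

Let $\Kset=\{K\succeq0:\tr K\le\Omega\}$, and let
\begin{align}
\Qset_j=\left\{N\succ0\,:\;N=\sigma_j^2I+Q\,,\;Q\succeq0\,,\;\tr Q\le\Lambda_j\right\}\,.
\end{align}
Let $\Qset$ be the set of positive definite matrices whose two diagonal blocks lie in $\Qset_0$ and $\Qset_1$. Define
\begin{align}
\sD(K)&=\inf_{N_0\in\Qset_0}\psi(H_0KH_0^T,N_0)\,,\qquad
\sJ(K)=\inf_{N\in\Qset}\psi(HKH^T,N)\,,\\
\sF_k(K)&=\min\left\{\sD(K)+C_1/k\,,\;\sJ(K)\right\}\,,\qquad k\in\{1,2,\ldots,\infty\}\,.
\end{align}
These functions are nonnegative, concave and upper semicontinuous in $K$. In particular,
\begin{align}
\sF_k\big((1-t)K+tK^\circ\big)\ge(1-t)\,\sF_k(K)\qquad\text{for }K,K^\circ\in\Kset\,,\;0\le t\le1\,.
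\label{eq:conc}
\end{align}

\subsection{The Purely Jammed Channel}

\begin{theorem}
\label{th:rand}
The random code capacity of the purely jammed Gaussian primitive AVRC is
\begin{align}
\opC^\star=\max_{K\in\Kset}\sF_1(K)\,.
\end{align}
\end{theorem}
Theorem~\ref{th:rand} is proved in Appendix~\ref{app:rand}. If $K$ maximizes $\sJ$, then the finite link rate $\sJ(K)-\sD(K)$ already gives the rate of full cooperation, in contrast with \cite{WBO}.

We turn to deterministic codes. Recall that $P_j(K)=\tr(H_jKH_j^T)$, and define
\begin{align}
k_j(K)=1+\left\lfloor\frac{\Lambda_j}{P_j(K)}\right\rfloor\,,\qquad
\Kset_+=\left\{K\in\Kset\,:\;k_0(K)=1\text{ or }k_1(K)=1\right\}\,,
\end{align}
with $k_j(K)=\infty$ if $P_j(K)=0$. Thus $k_j(K)$ is the least $k$ for which $kP_j(K)>\Lambda_j$.

\begin{definition}
\label{def:exc}
Let $P^*=\sup\{P_1(K):K\in\Kset,\ P_0(K)>\Lambda_0\}$, where the supremum of an empty set is zero, here and below. The value $\Lambda_1$ is \emph{exceptional} if $P^*>0$ and $\Lambda_1\in\{2P^*,3P^*,4P^*,\ldots\}$.
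\end{definition}

Our deterministic code uses a small part of the message as a key $\gamma$ that selects a codebook. Time is divided into segments $b$, and the key determines the segments in which the sender is silent. In the next lemma, $P$ is the received signal power, $\lambda(b)$ is the power of the state in segment $b$, and $u(b)$ is the power measured by a receiver.

\begin{lemma}
\label{lem:onoff}
Let $k\ge1$ be an integer and let $kP>\Lambda\ge0$. For every sufficiently large integer $q$, there are constants $\delta_0>0$ and $c_0<\infty$ such that the following holds for every integer $\Gamma>k$. Let $b$ be uniform on $[1:q]^\Gamma$. For $\gamma\in[1:\Gamma]$, let $\chi_\gamma(b)=0$ if $b_\gamma=1$, and $\chi_\gamma(b)=1$ otherwise. Then one can assign to every function $u:[1:q]^\Gamma\to\mathbb R$ a list $\Lset(u)$ of at most $k$ keys, so that for every function $\lambda\ge0$ with $\E\lambda(b)\le\Lambda$, all but at most $c_0$ keys $\gamma$ satisfy
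\begin{align}
\gamma\in\Lset(u)\qquad\text{for every $u$ with}\quad\E\left|u(b)-P\chi_\gamma(b)-\lambda(b)\right|\le\delta_0\,.
\label{eq:near}
\end{align}
\end{lemma}
Lemma~\ref{lem:onoff} is proved in Appendix~\ref{app:onoff}. The fraction of silent segments is $1/q$, and the constants do not depend on the number of keys. Since only energies are measured, all of the received power protects the key, including the layer that the relay does not decode.

\begin{theorem}
\label{th:det}
If $\Lambda_1$ is not exceptional, then the capacity of the purely jammed Gaussian primitive AVRC is
\begin{align}
\opC=\sup_{K\in\Kset_+}\sF_{k_1(K)}(K)\,.
\label{eq:det}
\end{align}
The right-hand side is a lower bound on $\opC$ for every $\Lambda_1$.
\end{theorem}
Theorem~\ref{th:det} is proved in Appendix~\ref{app:det}. We do not determine $\opC$ at an exceptional value. By monotonicity in $\Lambda_1$, it lies between the right-hand side of (\ref{eq:det}) and the limit of that expression from the left.

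\subsection{Background Noise}
The jammer cannot correlate the background noises. Let $\Qset'$ consist of those $N\in\Qset$ with $N\succeq\diag(\sigma_0^2I,\sigma_1^2I)$, and define $\sJ'$ and $\sF_k'$ as above, with $\Qset'$ in place of $\Qset$. Inequality (\ref{eq:conc}) holds for $\sF_k'$ as well.

\begin{theorem}
\label{th:noise}
For all $\sigma_0,\sigma_1\ge0$,
\begin{align}
\max_{K\in\Kset}\sF_1(K)&\le\opC^\star\le\max_{K\in\Kset}\sF_1'(K)\,,
\label{eq:boundsR}\\
\sup_{K\in\Kset_+}\sF_{k_1(K)}(K)&\le\opC\le\sup_{K\in\Kset_+}\sF'_{k_1(K)}(K)\,,
\label{eq:boundsD}
\end{align}
where the last inequality assumes that $\Lambda_1$ is not exceptional.
\end{theorem}
For a purely jammed channel $\Qset'=\Qset$, so Theorem~\ref{th:noise} contains Theorems~\ref{th:rand} and~\ref{th:det}. The appendices prove it in this general form.

\begin{coro}
\label{cor}
Let $\sigma_0,\sigma_1\ge0$ and $\nu_j=\Lambda_j+\sigma_j^2$.
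\begin{enumerate}[1)]
\item $\opC>0$ if and only if $\Omega\norm{H_j}^2>\Lambda_j$ for some $j$, where $\norm{H_j}$ is the largest singular value.
\item Under SFD, that is, for $H_0=(1\;\;0)$ and $H_1=(0\;\;1)$,
\begin{align}
\opC^\star=\max_{0\le P\le\Omega}\left[\sC\Big(\frac{\Omega-P}{\nu_0}\Big)+\min\Big\{C_1\,,\;\sC\Big(\frac{P}{\nu_1}\Big)\Big\}\right]\,,
\end{align}
and, if $\Lambda_1$ is not exceptional,
\begin{align}
\opC=\sup_{\substack{0<P\le\Omega\,:\\ \Omega-P>\Lambda_0\text{ or }P>\Lambda_1}}
\left[\sC\Big(\frac{\Omega-P}{\nu_0}\Big)+\min\Big\{\frac{C_1}{1+\lfloor\Lambda_1/P\rfloor}\,,\;\sC\Big(\frac{P}{\nu_1}\Big)\Big\}\right]\,.
\label{eq:sfd}
\end{align}
\item Let $H_0=H_1=1$ and $\nu=\min(\nu_0,\nu_1)$. If $\Lambda_0\Lambda_1\ge\nu^2$, then
\begin{align}
\opC^\star=\min\left\{\sC(\Omega/\nu_0)+C_1\,,\;\sC(\Omega/\nu)\right\}\,.
\end{align}
In this case $\opC=\opC^\star$ if $\Omega>\min(\Lambda_0,\Lambda_1)$, and $\opC=0$ otherwise.
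\end{enumerate}
\end{coro}
Corollary~\ref{cor} is proved in Appendix~\ref{app:cor}. The primitive Gaussian model of \cite{PS18} is the case $\Lambda_1=\sigma_0=0$ of part 2. (The formula printed there has the state power in place of the relay noise variance in its last term.)

\begin{example}
\label{ex}
Consider the purely jammed SFD channel with $\Omega=4$, $\Lambda_0=1$ and $\Lambda_1=3$. Here $P^*=3$, so $\Lambda_1$ is not exceptional. Direct transmission gives $\frac12\log5$. Full cooperation gives $\frac12\log\frac{16}{3}$, at $P=1$, and random codes attain this rate as soon as $C_1\ge\frac12\log\frac43\approx0.144$. On the other hand, the bracket in (\ref{eq:sfd}) is at most
\begin{align}
\frac12\log(5-P)+\frac{C_1P}{3}\le\frac12\log5-\frac{P}{10}+\frac{C_1P}{3}\,.
\end{align}
Hence $\opC=\frac12\log5$ for all $C_1\le0.3$, as if there were no relay. Letting $P$ decrease to $1$ in (\ref{eq:sfd}) shows that $\opC=\opC^\star$ once $C_1\ge\frac32\log\frac43\approx0.432$.
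\end{example}

\section{Full-Duplex Relay Channels}

We now replace the noiseless link by a transmitter in the band of the destination:
\begin{align}
Y_{1,i}=H_1X_i+s_{1,i}\,,\qquad Y_{0,i}=H_0X_i+H_2X_{1,i}+s_{0,i}\,,
\end{align}
where $H_1\ne0$, $H_2\ne0$, and there is no background noise. The relay symbol $X_{1,i}$ is a function of $Y_{1,1},\ldots,Y_{1,i-1}$, and $\sum_i\norm{X_{1,i}}^2\le n\Omega_1$ must hold for every received sequence, where $\Omega_1>0$. The decoder sees only $\Yvec_0$.

Fix integers $w=w_n$ with $w_n\to\infty$ and $w_n/n\to0$, and divide $[1:n]$ into consecutive windows of length $w$, the last possibly shorter. In this model, a state pair is admissible if the energy of $\svec_j$ in each window is at most $w\Lambda_j$, where $\Lambda_0,\Lambda_1>0$.

Let $\Sigma$ range over the covariance matrices of zero-mean Gaussian pairs $(X,X_1)$ with $\E\norm X^2\le\Omega$ and $\E\norm{X_1}^2\le\Omega_1$. Let $K_\Sigma$ be the conditional covariance of $X$ given $X_1$, and let
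\begin{align}
\overline\sD(\Sigma)=\inf_{N_0\in\Qset_0}\psi\big((H_0\;\;H_2)\,\Sigma\,(H_0\;\;H_2)^T,N_0\big)\,.
\end{align}

\begin{theorem}
\label{th:fd}
For the full-duplex channel above, under window state constraints,
\begin{align}
\opC=\opC^\star=\max_\Sigma\ \min\left\{\overline\sD(\Sigma)\,,\;\sJ(K_\Sigma)\right\}\,.
\end{align}
\end{theorem}
Theorem~\ref{th:fd} is proved in Appendix~\ref{app:fd}. No list appears, because the jammer can no longer spend all of its energy on a prefix.

\appendices

\section{Auxiliary Lemmas}

We use Sion's minimax theorem \cite{Sion} in the following form. If $f(x,y)$ is upper semicontinuous and quasi-concave in $x$ on a compact convex set, and lower semicontinuous and quasi-convex in $y$ on a convex set, then $\max_x\inf_yf=\inf_y\max_xf$.

\subsection{A Random Rate Split}

\begin{lemma}
\label{lem:split}
For every $K\succeq0$ there is a random matrix $\Theta$, with $0\preceq\Theta\preceq K$, such that $I_1+I_2\ge\sJ(K)$, where
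\begin{align}
I_1=\inf_{N_1\in\Qset_1}\E\,\psi\big(H_1(K-\Theta)H_1^T,\,H_1\Theta H_1^T+N_1\big)\,,\qquad
I_2=\inf_{N_0\in\Qset_0}\E\,\psi\big(H_0\Theta H_0^T,N_0\big)\,.
\end{align}
\end{lemma}
\begin{proof}
Fix $N_j\in\Qset_j$. We first repeat, in the form that we need, the known computation for fixed covariances \cite{LS,BLPS}. Let $G_j=N_j^{-1/2}H_jK^{1/2}$ and $A_j=I+G_j^TG_j$. Choose an invertible $T$ with $A_0=T^TT$ and $A_1=T^T\diag(\mu_i)T$, and set
\begin{align}
A=T^T\diag\big(\max(1,\mu_i)\big)T\,,\qquad G=(A-I)^{1/2}\,.
\end{align}
Since $G_j^TG_j\preceq G^2$, we can write $G_j=B_jG$ with $\norm{B_j}\le1$. Let $B$ be $B_0$ stacked on $B_1$. For $0<t<1$, the matrix
\begin{align}
\widetilde N=tBB^T+\diag\big(I-tB_0B_0^T,\;I-tB_1B_1^T\big)
\end{align}
is positive definite and has identity diagonal blocks. Also $B^T\widetilde N^{-1}B\preceq I/t$, because $\widetilde N\succeq tBB^T$. Multiplying $\widetilde N$ on both sides by $\diag(N_0^{1/2},N_1^{1/2})$ gives a matrix $N\in\Qset$ with
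\begin{align}
\psi(HKH^T,N)=\tfrac12\log\det\big(I+GB^T\widetilde N^{-1}BG\big)\le\tfrac12\log\det(I+G^2/t)\,.
\end{align}
Letting $t\to1$, we obtain $\sJ(K)\le\frac12\log\det A$.

Next, let the columns of $O$ be an orthonormal basis for the span of those columns of $T^{-1}$ that have $\mu_i<1$. Put $\Theta=K^{1/2}OO^TK^{1/2}$, which is zero if there are no such columns. Then $\psi(H_j\Theta H_j^T,N_j)=\frac12\log\det(O^TA_jO)$. The ratio $\det(O^TA_0O)/\det(O^TA_1O)$ is the same for every basis of this span, so it equals $\prod_{\mu_i<1}\mu_i^{-1}$. Therefore,
\begin{align}
f(\Theta,N_0,N_1)&\triangleq\psi\big(H_1(K-\Theta)H_1^T,H_1\Theta H_1^T+N_1\big)+\psi(H_0\Theta H_0^T,N_0)\nonumber\\
&=\frac12\log\det A_1+\frac12\log\frac{\det(O^TA_0O)}{\det(O^TA_1O)}=\frac12\log\det A\ge\sJ(K)\,.
\end{align}

Now let $\Theta$ be random. Its possible laws on $\{0\preceq\Theta\preceq K\}$ form a weakly compact convex set. The mean $\E f(\Theta,N_0,N_1)$ is linear and continuous in the law, and convex and continuous in $(N_0,N_1)$. By the minimax theorem, one law gives $\E f\ge\sJ(K)$ for all $(N_0,N_1)\in\Qset_0\times\Qset_1$. The infimum over this product set is $I_1+I_2$.
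\end{proof}

\subsection{A Robust Test}
We call a sequence $\evec$ of length $n$ an \emph{$\eta$-perturbation} if $\norm\evec\le\eta\sqrt n$. A state pair is perturbed componentwise.

\begin{lemma}
\label{lem:test}
Fix $j\in\{0,1\}$ and a random matrix $\Theta$ as in Lemma~\ref{lem:split}. Let $U=U(\Theta)$ and $V=V(\Theta)$ be continuous matrix functions with $r_j$ rows, and let
\begin{align}
Y_i=U(\Theta_i)\xi_i+V(\Theta_i)\zeta_i+Z_{j,i}+s_i\,,
\end{align}
where the $\Theta_i$ are copies of $\Theta$, the $\xi_i,\zeta_i$ are standard Gaussian vectors, and all the random variables on the right are independent. Let $R$ be a real number smaller than $\inf_{N\in\Qset_j}\E\psi(UU^T,VV^T+N)$. Then there are $\eta,a>0$ and a test on triples $(\bTheta,\bxi,\yvec)$ such that, for large $n$ and every $\svec$ with $\norm\svec^2\le n\Lambda_j$:
\begin{enumerate}[1)]
\item The probability that $(\bTheta,\bxi,\Yvec+\evec)$ is rejected for some $\eta$-perturbation $\evec$ is at most $e^{-an}$.
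\item If $\bxi'$ is a copy of $\bxi$ independent of $(\bTheta,\Yvec)$, then the probability that $(\bTheta,\bxi',\Yvec+\evec)$ is accepted for some $\eta$-perturbation $\evec$ is at most $e^{-n(R+a)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(N)=\E\psi(UU^T,VV^T+N)$. Fix $N^\circ\in\Qset_j$ and $\delta>0$. Let $N_*$ minimize $f$ over the compact convex set $\overline{\Qset}_j+\delta N^\circ$, where the bar denotes closure. As $N_*/(1+\delta)\in\Qset_j$, we have $f(N_*)\ge\inf_{\Qset_j}f-\frac{r_j}{2}\log(1+\delta)$. For small $\delta$, then, $f(N_*)=R+5\Delta$ with $\Delta>0$.

Let $A=UU^T$ and $B=VV^T+N_*$, let $\phi_B$ denote the density of $\mathcal N(0,B)$, and define
\begin{align}
\imath(\Theta,\xi,y)=\log\frac{\phi_B(y-U\xi)}{\phi_{A+B}(y)}\,.
\end{align}
The gradient of $f$ at $N_*$ is $\nabla=-\frac12\E[B^{-1}-(A+B)^{-1}]\preceq0$. With $\widehat N=\sigma_j^2I+\frac1n\sum_is_is_i^T\in\overline\Qset_j$, evaluating the two quadratic forms gives
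\begin{align}
\frac1n\sum_{i=1}^n\E\,\imath(\Theta_i,\xi_i,Y_i)
=f(N_*)+\tr\big(\nabla(\widehat N-N_*)\big)
\ge f(N_*)+\tr\big(\nabla(\widehat N+\delta N^\circ-N_*)\big)\ge f(N_*)\,,
\label{eq:mean}
\end{align}
where the last step is the first-order condition at the minimizer.

The state may be very large in a few symbols, so we truncate. Choose $T>0$ with $e^{-T}\le\Delta$, and let
\begin{align}
W(\bxi,\yvec)=\sum_{i=1}^n\max\{\imath(\Theta_i,\xi_i,y_i),-T\}\,.
\end{align}
By Bayes' rule, $\imath$ is the logarithm of the ratio of the posterior and prior densities of $\xi$ in the Gaussian channel with noise covariance $B$. The posterior has covariance $(I+U^TB^{-1}U)^{-1}$, hence $\imath\le\psi(A,B)+\norm\xi^2/2$. Thus the terms of $W(\bxi,\Yvec)$, after adding $T$ to each, are independent and nonnegative, with second moments bounded by a constant $v$ that does not depend on $\svec$. Using (\ref{eq:mean}) and Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
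\begin{align}
\Pr\big(W(\bxi,\Yvec)<n(R+4\Delta)\big)\le e^{-n\Delta^2/2v}\,.
\label{eq:true}
\end{align}
For fixed $\Theta$ and $y$, we have $\E e^{\imath(\Theta,\xi',y)}=1$. Hence, by Markov's inequality,
\begin{align}
\Pr\big(W(\bxi',\Yvec)\ge n(R+2\Delta)\big)\le(1+e^{-T})^ne^{-n(R+2\Delta)}\le e^{-n(R+\Delta)}\,.
\label{eq:false}
\end{align}

Choose $c$ so that $\norm\bxi,\norm\Yvec\le(c-1)\sqrt n$ except with exponentially small probability. The test accepts if $\norm\bxi,\norm\yvec\le c\sqrt n$ and $W(\bxi,\yvec)\ge n(R+3\Delta)$. For each $\Theta$, the function $\imath$ is a constant plus a quadratic form in $(\xi,y)$, with uniformly bounded coefficients. By the Cauchy--Schwarz inequality,
\begin{align}
|W(\bxi,\yvec+\evec)-W(\bxi,\yvec)|\le c'\norm\evec\,(\norm\bxi+\norm\yvec+\norm\evec)
\end{align}
for a constant $c'$. For small $\eta\le1$, this is at most $n\Delta$ whenever $\norm\bxi,\norm\yvec\le c\sqrt n$ and $\evec$ is an $\eta$-perturbation. The two claims now follow from (\ref{eq:true}) and (\ref{eq:false}).
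\end{proof}

\subsection{Elimination}
By a volume argument, for every $\eta>0$ there is a set of at most $e^{cn}$ admissible pairs, with $c=c(\eta)$, such that every admissible pair differs from one of them by an $\eta$-perturbation. We call it an \emph{$\eta$-net}. The next lemma is Ahlswede's elimination technique \cite{Ahl}, with a number of codes that does not grow with $n$, as in \cite{BN}.

\begin{lemma}
\label{lem:elim}
Let $|\Sset|\le e^{cn}$, and let $p_1,\ldots,p_\Gamma$ be independent random functions from $\Sset$ to $[0,1]$ with $\E p_\gamma(\svec)\le e^{-an}$ for all $\gamma$ and $\svec$. If $a\eps\Gamma>c$, then for large $n$ some realization satisfies $\frac1\Gamma\sum_\gamma p_\gamma(\svec)\le2\eps$ for all $\svec\in\Sset$.
\end{lemma}
\begin{proof}
We have $\Pr(p_\gamma(\svec)>\eps)\le e^{-an}/\eps$. The probability that, for some $\svec$, this event occurs for at least $\eps\Gamma$ values of $\gamma$ is at most $e^{cn}2^\Gamma(e^{-an}/\eps)^{\eps\Gamma}$, which tends to zero.
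\end{proof}

\section{Proof of Theorem~\ref{th:rand} and of (\ref{eq:boundsR})}
\label{app:rand}

\subsection{Achievability Proof}
We describe a partial decode-forward ensemble for a general link rate $C'\ge0$, since it is used again in Appendix~\ref{app:det}. Fix $K$ with $\tr K<\Omega$, and let
\begin{align}
0<R<\min\{\sD(K)+C',\;\sJ(K)\}\,.
\end{align}
Take $\Theta$, $I_1$, $I_2$ from Lemma~\ref{lem:split}, and write $R=R_1+R_2$, where for each $i$ either $0<R_i<I_i$ or $R_i=0$. A message is a pair $(m_1,m_2)$, with $m_i\in[1:\lceil e^{nR_i}\rceil]$.

\emph{Codebook Generation}: Independently draw an i.i.d.\ sequence $\bTheta$, standard Gaussian sequences $\bxi(m_1)$ and $\bzeta(m_1,m_2)$, and bin indices $\beta(m_1)$ uniform on $[1:\lfloor e^{nC'}\rfloor]$. Set
\begin{align}
x_i(m_1,m_2)=(K-\Theta_i)^{1/2}\xi_i(m_1)+\Theta_i^{1/2}\zeta_i(m_1,m_2)\,.
\label{eq:cw}
\end{align}
The symbols of each codeword are i.i.d.\ $\mathcal N(0,K)$. Lemma~\ref{lem:test} provides three tests:
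\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c|c}
Test & $j$ & Tested sequence & $U$ & $V$ & Rate\\\hline
1 & 1 & $\bxi$ & $H_1(K-\Theta)^{1/2}$ & $H_1\Theta^{1/2}$ & $R_1<I_1$\\
2 & 0 & $\bzeta$ & $H_0\Theta^{1/2}$ & $0$ & $R_2<I_2$\\
3 & 0 & $(\bxi,\bzeta)$ & $H_0\big((K-\Theta)^{1/2}\;\;\Theta^{1/2}\big)$ & $0$ & $R-C'<\sD(K)$
\end{tabular}
\end{center}
If $R_i=0$, then Test $i$ is taken to accept always. Let $\eta$ be the smallest of the constants of the tests.

\emph{Encoding}: Send $\xvec(m_1,m_2)$ if it meets the input constraint, and the zero sequence otherwise.

\emph{Relay Encoding}: Find the unique $m_1$ for which $\bxi(m_1)$ passes Test 1, and send $\beta(m_1)$. If there is no such unique index, send $1$.

\emph{Decoding}: Find the unique $(m_1,m_2)$ with three properties: $\beta(m_1)$ is the received index; $(\bxi(m_1),\bzeta(m_1,m_2))$ passes Test 3; and $\bzeta(m_1,m_2)$ passes Test 2 after the contribution of $\bxi(m_1)$ is subtracted from $\yvec_0$.

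\emph{Analysis of Probability of Error}: Fix an admissible $\svec$, and compute the outputs from the codeword (\ref{eq:cw}). Let $\Eset(\svec)$ be the event that this codeword violates the input constraint, or that one of the following occurs for some $\eta$-perturbation of $\svec$:
\begin{enumerate}[1)]
\item a transmitted sequence fails its test;
\item a wrong $m_1$ passes Test 1;
\item the correct $m_1$ with a wrong $m_2$ passes Test 2;
\item a pair with a wrong $m_1$ in the correct bin passes Test 3.
\end{enumerate}
In the last three cases, the tested sequence is independent of $\bTheta$ and of the sequence against which it is tested. There are at most $e^{nR_1}$ candidates in case 2 and at most $e^{nR_2}$ in case 3. In case 4 the bins are independent of everything else, and the expected number of candidates is at most $4e^{n(R-C')}$. By Lemma~\ref{lem:test}, there is $a>0$ such that for large $n$,
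\begin{align}
\Pr(\Eset(\svec))\le e^{-an}\qquad\text{for all admissible }\svec\,.
\label{eq:ens}
\end{align}
Outside $\Eset(\svec)$, decoding is correct under every $\eta$-perturbation of $\svec$.

Now take $C'=C_1$, draw $\Gamma$ independent codebooks, and let $p_\gamma(\svec)$ be the conditional probability of $\Eset(\svec)$ given codebook $\gamma$. Lemma~\ref{lem:elim}, applied on an $\eta$-net, gives $\Gamma$ codes whose uniform mixture has error probability at most $2\eps$ for every admissible state pair. Thus $\opC^\star\ge\sF_1(K)$. By (\ref{eq:conc}) with $K^\circ=0$, this extends to $\tr K=\Omega$. \qed

\subsection{Converse Proof}
Consider random codes of rate $R>0$ with vanishing error probability. Let $M$ be the message and $\mathcal C$ the selected code. Along a subsequence, $K_n=\frac1n\sum_i\E X_iX_i^T$ converges to some $K\in\Kset$.

Fix $N\in\Qset'$ and $0<t<1$. Let the state pairs be i.i.d.\ Gaussian with covariance $t\,(N-\diag(\sigma_0^2I,\sigma_1^2I))$. They are admissible with probability tending to one, so the error probability still vanishes. The total disturbance is Gaussian with covariance at least $tN$. By the maximum entropy property,
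\begin{align}
I(M;\Yvec_0,L|\mathcal C)\le I(M;\Yvec_0,\Yvec_1|\mathcal C)\le n\,\psi(HK_nH^T,tN)\,.
\end{align}
Similarly, for $N_0\in\Qset_0$, take $\Svec_1=0$ and let $\Svec_0$ be i.i.d.\ Gaussian with covariance $t(N_0-\sigma_0^2I)$. Then
\begin{align}
I(M;\Yvec_0|\mathcal C)\le n\,\psi(H_0K_nH_0^T,tN_0)\,,
\label{eq:direct}
\end{align}
and $L$ adds at most $nC_1$. Apply Fano's inequality, let $n\to\infty$ and $t\to1$, and take the infima over $N$ and $N_0$. This gives $R\le\sF_1'(K)$. \qed

\section{Proof of Lemma~\ref{lem:onoff}}
\label{app:onoff}

Let $\Delta=e^{-P-\Lambda}-e^{-(k+1)P}$, which is positive since $kP>\Lambda$. Set
\begin{align}
\tau=\frac{\Delta}{4(k+1)}\,,\qquad q\ge\frac1\tau\,,\qquad\delta_0=\frac{\tau}{4q^{k+1}}\,,\qquad c_0=\frac{8(k+1)q^{k+1}}{\tau^2}\,.
\end{align}
The indicators $\chi_\gamma$ are independent, and each vanishes with probability $1/q$. Given $u$, let $g=e^{-\max(u,0)}$. Call a key $\gamma$ \emph{plausible} if for every set $\Aset$ of $k$ other keys and every $\alpha\in\{0,1\}^\Aset$,
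\begin{align}
\E[g\mid\chi_\gamma=1,\chi_\Aset=\alpha]\le e^{-P}\,\E[g\mid\chi_\gamma=0,\chi_\Aset=\alpha]+\tau\,.
\label{eq:plaus}
\end{align}
Let $\Lset(u)$ be the set of plausible keys if there are at most $k$ of them, and the empty set otherwise.

Fix $\lambda$ and put $h=e^{-\lambda}$, so that $0<h\le1$. Suppose that $u$ and $\gamma$ satisfy the inequality in (\ref{eq:near}). The map $x\mapsto e^{-\max(x,0)}$ is $1$-Lipschitz, hence
\begin{align}
\E\left|g-e^{-P\chi_\gamma}h\right|\le\delta_0\,.
\label{eq:gh}
\end{align}

\emph{At most $k$ keys are plausible.} By (\ref{eq:gh}) and Jensen's inequality, $\E g\ge e^{-P-\Lambda}-\delta_0$. Suppose that $k+1$ keys are plausible. Start with all their indicators equal to $0$, switch them to $1$ one at a time, and apply (\ref{eq:plaus}) at each step. As $g\le1$, the mean of $g$ given that all $k+1$ indicators equal $1$ is at most $e^{-(k+1)P}+(k+1)\tau$. The complementary event has probability at most $(k+1)/q\le(k+1)\tau$. Thus $\E g\le e^{-(k+1)P}+\Delta/2$, which is a contradiction since $\delta_0<\Delta/2$.

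\emph{The key $\gamma$ is plausible, with at most $c_0$ exceptions.} Call $\gamma$ \emph{bad} if there are a set $\Aset_\gamma$ of $k$ other keys and an assignment $\alpha_\gamma$ such that the events $E_{\gamma,x}=\{\chi_\gamma=x,\ \chi_{\Aset_\gamma}=\alpha_\gamma\}$ satisfy
\begin{align}
\E[h\mid E_{\gamma,1}]-\E[h\mid E_{\gamma,0}]>\tau/2\,.
\label{eq:bad}
\end{align}
This property depends on $\lambda$ but not on $u$. Each conditioning event in (\ref{eq:plaus}) has probability at least $q^{-(k+1)}$. By (\ref{eq:gh}), replacing $g$ by $e^{-P\chi_\gamma}h$ changes each conditional mean by at most $\tau/4$. It follows that if $\gamma$ is not bad, then it is plausible and belongs to $\Lset(u)$.

It remains to count the bad keys. We argue as in the usual bound on the number of coordinates with large low-degree influence. For each bad key, fix $\Aset_\gamma$ and $\alpha_\gamma$, and let
\begin{align}
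\varphi_\gamma=\frac{\mathbf 1\{E_{\gamma,1}\}}{\Pr(E_{\gamma,1})}-\frac{\mathbf 1\{E_{\gamma,0}\}}{\Pr(E_{\gamma,0})}\,.
\end{align}
Then $\E\varphi_\gamma^2\le2q^{k+1}$, and $\E[h\varphi_\gamma]>\tau/2$ by (\ref{eq:bad}). If $\gamma'\notin\Aset_\gamma\cup\{\gamma\}$, then $\varphi_\gamma$ does not depend on $b_{\gamma'}$, whereas $\varphi_{\gamma'}$ averages to zero over $b_{\gamma'}$. So $\E[\varphi_\gamma\varphi_{\gamma'}]=0$ for all but at most $k+1$ values of $\gamma'$. If there are $\rho$ bad keys, then summing over them gives
\begin{align}
\Big(\frac{\rho\tau}{2}\Big)^2\le\Big(\E\Big[h\sum_\gamma\varphi_\gamma\Big]\Big)^2\le\E\Big[\Big(\sum_\gamma\varphi_\gamma\Big)^2\Big]\le2\rho(k+1)q^{k+1}\,.
\end{align}
Hence $\rho\le c_0$. \qed

\section{Proof of Theorem~\ref{th:det} and of (\ref{eq:boundsD})}
\label{app:det}

\subsection{Lower Bound}
Fix $K\in\Kset_+$, and write $k_j=k_j(K)$ and $P_j=P_j(K)$. Scaling $K$ down slightly does not change $k_0$ or $k_1$. By (\ref{eq:conc}), we may therefore assume that $\tr K<\Omega$. Let $0<R<\sF_{k_1}(K)$, and consider the ensemble of Appendix~\ref{app:rand} with $C'=C_1/k_1$, together with its constant $\eta$.

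Say that receiver $j$ \emph{listens} if $k_j<\infty$. For each listening receiver, apply Lemma~\ref{lem:onoff} with $(k_j,P_j,\Lambda_j)$. Use a common $q\ge2$, so large that $\sqrt{\Lambda_j}/q\le\eta/4$ for $j=0,1$. Let $\delta_0$ be the smallest and $c_0$ the sum of the resulting constants. The number of keys $\Gamma$ is chosen below. Assume for now that $n=\ell q^\Gamma$, and divide time into segments of length $\ell$, indexed by $b\in[1:q]^\Gamma$. A position is \emph{active} for $\gamma$ if its segment has $\chi_\gamma(b)=1$. Every key has $n'=(1-1/q)n$ active positions.

\emph{Codebook Construction}: For each key, draw an independent codebook of length $n'$ and rate $R$ from the ensemble.

\emph{Encoding}: The message is $(\gamma,m_1,m_2)$. Encode $(m_1,m_2)$ with codebook $\gamma$, place the result in the positions active for $\gamma$, and send zero elsewhere. The rate is at least $(1-1/q)R$.

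\emph{Key Lists}: A listening receiver $j$ computes
\begin{align}
u_j(b)=\frac1\ell\sum_{i\in\text{segment }b}\norm{y_{j,i}}^2-r_j\sigma_j^2\,,
\end{align}
and forms the list $\Lset_j$ of at most $k_j$ keys given by Lemma~\ref{lem:onoff}.

\emph{Relay Encoding}: For each $\gamma'\in\Lset_1$, the relay applies the relay function of codebook $\gamma'$ to the positions active for $\gamma'$. It sends all the resulting pairs of key and bin index. The number of possible outputs is at most $(1+\Gamma e^{n'C_1/k_1})^{k_1}$, which is below $e^{nC_1}$ for large $n$. If $k_1=\infty$, there is only one bin and the relay sends nothing.

\emph{Decoding}: If $k_0=1$, the destination takes the key in $\Lset_0$. Otherwise $k_1=1$, and it takes the key sent by the relay. It then runs the decoder of that codebook on the corresponding active positions, with the bin index attached to that key. If the key or the index is missing, it declares an error.

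\emph{Analysis of Probability of Error}: Fix a key $\gamma$ and an admissible $\svec$, and let $0<\eta'\le\eta/4$. Let $\svec^\gamma$ be the restriction of $\svec$ to the active positions, multiplied by $\sqrt{1-1/q}$. This pair is admissible for length $n'$. On the active positions, each component of an $\eta'$-perturbation of $\svec$ differs from that of $\svec^\gamma$ by at most
\begin{align}
\eta'\sqrt n+\sqrt{n\Lambda_j}/q\le\eta\sqrt n/2\le\eta\sqrt{n'}\,.
\end{align}
So outside the event $\Eset(\svec^\gamma)$, codebook $\gamma$ decodes correctly under every $\eta'$-perturbation of $\svec$.

Next, consider a listening receiver $j$, and let $\lambda_j(b)$ be the average of $\norm{s_{j,i}}^2$ over segment $b$. Then $\lambda_j\ge0$, and its mean over $b$ is at most $\Lambda_j$. Let $X_i$ be the symbols (\ref{eq:cw}) in the active positions and zero elsewhere. Over the ensemble, the vectors $V_i=H_jX_i+Z_{j,i}$ are independent, zero-mean and Gaussian. Under the state $\svec$,
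\begin{align}
\frac1{q^\Gamma}\sum_b\left|u_j(b)-P_j\chi_\gamma(b)-\lambda_j(b)\right|
=\max\ \frac1n\sum_{i=1}^n\pm\left(\norm{V_i}^2-\E\norm{V_i}^2+2\langle V_i,s_{j,i}\rangle\right)\,,
\label{eq:energy}
\end{align}
where the maximum is over the $2^{q^\Gamma}$ choices of signs that are constant on segments. For each choice, the inner products sum to a zero-mean Gaussian variable of variance $O(n)$, and Chernoff's bound applies to the remaining terms. Thus (\ref{eq:energy}) is at most $\delta_0/2$, and $\norm{\Yvec_j}\le c'\sqrt n$, except with probability at most $(2^{q^\Gamma}+1)e^{-a'n}$ for large $n$. The constants $a',c'>0$ do not depend on $\Gamma$, $\gamma$ or $\svec$. An $\eta'$-perturbation then changes the left-hand side of (\ref{eq:energy}) by at most $\eta'(2c'+\eta')$. Fix $\eta'$ so that this is at most $\delta_0/2$.

Let $p_\gamma(\svec)$ be the conditional probability, given codebook $\gamma$, that $\Eset(\svec^\gamma)$ occurs or that one of these estimates fails. By (\ref{eq:ens}), $\E p_\gamma(\svec)\le e^{-a''n}$ for large $n$, where $a''>0$ does not depend on $\Gamma$. Let $\Sset$ be an $(\eta'/2)$-net, of size at most $e^{cn}$. As $c$ does not depend on $\Gamma$ either, we can now choose $\Gamma$ larger than $c/(a''\eps)$, than $c_0/\eps$, and than each finite $k_j$. By Lemma~\ref{lem:elim}, there are fixed codebooks with $\frac1\Gamma\sum_\gamma p_\gamma(\svec)\le2\eps$ for all $\svec\in\Sset$.

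Suppose that the actual state is an $\eta'$-perturbation of some $\svec\in\Sset$. Discard the keys excluded by Lemma~\ref{lem:onoff} for the functions $\lambda_j$ of this $\svec$. There are at most $c_0\le\eps\Gamma$ of them. For any other key, outside the event counted by $p_\gamma(\svec)$, the key belongs to the list of every listening receiver, and the message is decoded correctly. The error probability is therefore at most $3\eps$.

This covers every $(\eta'/2)$-perturbation of an admissible pair. In particular, it covers the slightly larger states that arise when fewer than $q^\Gamma$ unused symbols are appended, so the assumption on $n$ can be dropped. As $q$ is arbitrarily large, $\opC\ge\sF_{k_1}(K)$. \qed

\subsection{Upper Bound}
Let $R>0$ be achievable, by codes with error probability at most $\eps_n\to0$. We may assume that $\eps_n\ge1/n$, and we pass to subsequences freely. Call a sequence of subsets of the message sets \emph{large} if their relative sizes $p_n$ satisfy $\eps_n/p_n\to0$. A large subset has at least $e^{nR-o(n)}$ elements. A message drawn uniformly from it is decoded with error probability at most $\eps_n/p_n$ under every admissible state pair. Let $K(m)=\frac1n\sum_ix_i(m)x_i(m)^T\in\Kset$.

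\emph{Step 1: Almost all codewords have $K(m)\in\Kset_+$.} Let $\Mset_0$ be the set of messages with $K(m)\notin\Kset_+$, and suppose that it is nonempty. The jammer draws $\widetilde m$ uniformly from $\Mset_0$ and uses the admissible states $\svec_j=H_j\xvec(\widetilde m)$. The law of $(\Yvec_0,\Yvec_1)$ is symmetric in the true message $m$ and $\widetilde m$. For distinct $m,\widetilde m\in\Mset_0$, the error probabilities for $(m,\widetilde m)$ and $(\widetilde m,m)$ thus sum to at least one. Hence $\eps_n\ge(|\Mset_0|-1)/(2|\Mset|)$, and $|\Mset_0|/|\Mset|\to0$.

\emph{Step 2: A subcode with a limiting covariance.} By Step 1, along a subsequence at least a third of the messages belong to one of the classes
\begin{align}
\text{(A)}\quad P_1(K(m))>\Lambda_1\,,\qquad\qquad
\text{(B)}\quad P_1(K(m))\le\Lambda_1\ \text{ and }\ P_0(K(m))>\Lambda_0\,.
\end{align}
Along a further subsequence, the distribution of $K(m)$ over that class converges weakly. Let $K$ be in the support of the limit. Every neighborhood of $K$ contains a fraction of the class that stays bounded away from zero. Shrinking the neighborhoods slowly, we obtain a large subset $\Mset'$ of the class on which $K(m)\to K$ uniformly. The converse in Appendix~\ref{app:rand}, applied to $\Mset'$, gives
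\begin{align}
R\le\sF_1'(K)\le\sJ'(K)\,.
\label{eq:bc}
\end{align}
In case (A), we have $P_1(K)\ge\Lambda_1$, and some $K^\circ\in\Kset$ has $P_1(K^\circ)>\Lambda_1$. The matrices $(1-t)K+tK^\circ$ have $k_1=1$ for all $0<t<1$. The claim follows from (\ref{eq:conc}) and (\ref{eq:bc}) as $t\to0$. From now on, assume case (B).

\emph{Step 3: A nearly orthogonal subcode.} Let $\vvec(m)=H_1\xvec(m)$, and fix $c>0$ with $\norm{\vvec(m)}^2\le cn$. Write $\bar\vvec_\Aset$ for the mean of $\vvec(m)$ over a set $\Aset$. Among the nonempty subsets of $\Mset'$, let $\Aset$ maximize
\begin{align}
\log|\Aset|+\frac{t_n}{n}\norm{\bar\vvec_\Aset}^2\,,
\end{align}
and put $\bar\vvec=\bar\vvec_\Aset$. Then $|\Aset|\ge e^{-ct_n}|\Mset'|$, so $\Aset$ is large if $t_n\to\infty$ slowly enough. We claim that for $M$ uniform on $\Aset$, every $\delta>0$, and every fixed $\wvec$ with $\norm\wvec^2\le4cn$,
\begin{align}
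p\triangleq\Pr\big(\langle\vvec(M)-\bar\vvec,\wvec\rangle>\delta n\big)\le\frac{4c}{t_n\delta^2}\,.
\label{eq:orth}
\end{align}
Indeed, let $\Bset\subseteq\Aset$ be the event in question. We have $p<1$ because the inner product has mean zero, and we may assume that $p>0$. By maximality, $\frac{t_n}{n}(\norm{\bar\vvec_\Bset}^2-\norm{\bar\vvec}^2)\le\log\frac1p$, and the same holds for $\Aset\setminus\Bset$ with $1-p$ in place of $p$. Averaging the two inequalities with weights $p$ and $1-p$ gives
\begin{align}
\frac{t_n}{n}\left(p\norm{\bar\vvec_\Bset-\bar\vvec}^2+(1-p)\norm{\bar\vvec_{\Aset\setminus\Bset}-\bar\vvec}^2\right)\le\log2<1\,.
\end{align}
Since $\norm{\bar\vvec_\Bset-\bar\vvec}^2\ge\delta^2n/(4c)$, inequality (\ref{eq:orth}) follows.

\emph{Step 4: Impostors at the relay.} If $P_1(K)>0$, let $\kappa=\max\{2,\lceil\Lambda_1/P_1(K)\rceil\}$. If $P_1(K)=0$, let $\kappa\ge2$ be any integer. Let $M_1,\ldots,M_\kappa$ be independent and uniform on $\Aset$. Here $M_1$ is the true message and the others are drawn by the jammer.

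If $\kappa=2$ or $\Lambda_1=0$, take $\Svec_1=\sum_{l\ge2}\vvec(M_l)$. This meets the state constraint by the definition of class (B). In all other cases $(\kappa-1)P_1(K)<\Lambda_1$, and we take $\Svec_1=\sum_{l\ge2}(\vvec(M_l)-\bar\vvec)$. Then, with all indices ranging from $2$ to $\kappa$,
\begin{align}
\norm{\Svec_1}^2\le\sum_l\norm{\vvec(M_l)}^2+2\sum_l\langle\vvec(M_l)-\bar\vvec,-\bar\vvec\rangle+\sum_{l\ne l'}\langle\vvec(M_l)-\bar\vvec,\vvec(M_{l'})-\bar\vvec\rangle\,.
\end{align}
The first sum is $n(\kappa-1)P_1(K)+o(n)$. By (\ref{eq:orth}), for any $\delta>0$, all the inner products are at most $\delta n$ with probability tending to one. Hence $\Pr(\norm{\Svec_1}^2\le n\Lambda_1)\to1$.

In either case, $\Yvec_1$ equals $\sum_{l=1}^\kappa\vvec(M_l)+\mathbf Z_1$ up to a constant shift, so $I(M_l;L)$ does not depend on $l$. As the messages are independent,
\begin{align}
\kappa\,I(M_1;L)=\sum_{l=1}^\kappa I(M_l;L)\le I(M_1,\ldots,M_\kappa;L)\le nC_1\,.
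\end{align}
Let $\Svec_0$ be Gaussian as in (\ref{eq:direct}), independent of everything else. Then $\Yvec_0$ and $L$ are conditionally independent given $M_1$, so $I(M_1;\Yvec_0,L)\le I(M_1;\Yvec_0)+nC_1/\kappa$. The error probability vanishes under this attack. Fano's inequality and (\ref{eq:direct}) give $R\le\sD(K)+C_1/\kappa$. Together with (\ref{eq:bc}),
\begin{align}
R\le\sF'_\kappa(K)\,.
\end{align}

\emph{Step 5: Passing to $\Kset_+$.} The matrix $K$ lies in the closure of the nonempty set $\Kset_0=\{K'\in\Kset:P_0(K')>\Lambda_0\}$. For $K^\circ\in\Kset_0$ and $0<t<1$, we have $K_t=(1-t)K+tK^\circ\in\Kset_0\subseteq\Kset_+$.

If $P_1(K)=0$, then $\kappa$ was arbitrary, and $R\le\sF'_\infty(K)$. By (\ref{eq:conc}), $(1-t)R\le\sF'_\infty(K_t)\le\sF'_{k_1(K_t)}(K_t)$.

If $P_1(K)>0$, then $\kappa P^*\ge\kappa P_1(K)\ge\Lambda_1$. Since $\Lambda_1$ is not exceptional, $\kappa P^*>\Lambda_1$, and we can choose $K^\circ\in\Kset_0$ with $\kappa P_1(K^\circ)>\Lambda_1$. Then $k_1(K_t)\le\kappa$, and $(1-t)R\le\sF'_\kappa(K_t)\le\sF'_{k_1(K_t)}(K_t)$.

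In both cases, letting $t\to0$ completes the proof. \qed

\section{Proof of Corollary~\ref{cor}}
\label{app:cor}

The condition in part 1 says that $\Kset_+$ is nonempty. If it is empty, then $\Lambda_1$ is not exceptional and $\opC=0$ by (\ref{eq:boundsD}). Conversely, every $N_j\in\Qset_j$ satisfies $N_j\preceq\nu_jI$, and therefore
\begin{align}
\sD(K)\ge\sC(P_0(K)/\nu_0)\,,\qquad\sJ(K)\ge\max_j\sC(P_j(K)/\nu_j)\,.
\label{eq:low}
\end{align}
Thus $\sF_{k_1(K)}(K)>0$ for every $K\in\Kset_+$.

In part 2, let $K$ have diagonal $(P_0,P_1)$. Then $\sD(K)=\sC(P_0/\nu_0)$. Taking $N=\diag(\nu_0,\nu_1)$ and using Hadamard's inequality, we get $\sJ'(K)\le\sC(P_0/\nu_0)+\sC(P_1/\nu_1)$. If $K$ is diagonal, then $\sJ(K)$ is at least this sum, since independent input components $X',X''$ satisfy $I(X',X'';Y_0,Y_1)\ge I(X';Y_0)+I(X'';Y_1)$. As $k_0$ and $k_1$ depend only on the diagonal, the bounds of Theorem~\ref{th:noise} coincide. Increasing $P_0$ is never harmful, so we may take $P_0=\Omega-P_1$. In (\ref{eq:sfd}), the case $P_1=0$ is recovered in the limit.

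In part 3, for $0<t<1$, let $N$ have diagonal $(\nu_0,\nu_1)$ and off-diagonal entries $t\nu$. The assumption gives $N\in\Qset'$, and $N\succeq t\nu HH^T$. Hence $\sJ'(K)\le\sC(K/(t\nu))$. With (\ref{eq:low}), this shows that $\sJ(K)=\sJ'(K)=\sC(K/\nu)$, which gives $\opC^\star$. If $\Omega>\Lambda_1$, then $k_1(\Omega)=1$. If $\Lambda_0<\Omega\le\Lambda_1$, then $\nu_1^2>\Lambda_0\Lambda_1$, so $\nu=\nu_0$ and $\sF_k(\Omega)$ does not depend on $k$. In both cases the lower bound in (\ref{eq:boundsD}) equals $\opC^\star$, and $\opC\le\opC^\star$ always holds. The remaining case follows from part 1. \qed

\section{Proof of Theorem~\ref{th:fd}}
\label{app:fd}

For a matrix $\Phi$, let $K_{\Sigma,\Phi}$ be the covariance of $X-\Phi X_1$. It is linear in $\Sigma$, and $K_{\Sigma,\Phi}\succeq K_\Sigma$, with equality when $\Phi X_1=\E[X|X_1]$. Hence $\psi(HK_\Sigma H^T,N)$, $\sJ(K_\Sigma)$ and $\overline\sD(\Sigma)$ are infima of continuous concave functions of $\Sigma$. They are concave and upper semicontinuous.

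\subsection{Achievability Proof}
By concavity, we may assume that $\Sigma$ meets both power constraints strictly. Fix limits $\Omega'<\Omega$ and $\Omega_1'<\Omega_1$ that it also meets strictly. Write $X_1=F_1\omega$ and $X=F_0\omega+\widetilde X$, where $\omega$ is standard Gaussian and $\widetilde X\sim\mathcal N(0,K)$ is independent of it, with $K=K_\Sigma$. Let $0<R<\min\{\overline\sD(\Sigma),\sJ(K)\}$. Take $\Theta$, $R_1$, $R_2$ and Tests 1 and 2 as in Appendix~\ref{app:rand}. Test 3 now examines $(\bomega,\bxi,\bzeta)$ at rate $R<\overline\sD(\Sigma)$, with $V=0$ and
\begin{align}
U=\big(H_0F_0+H_2F_1\quad H_0(K-\Theta)^{1/2}\quad H_0\Theta^{1/2}\big)\,.
\end{align}
We use block Markov coding, with a prefix of two symbols followed by $B$ blocks of length $\ell=\lfloor(n-2)/B\rfloor$. Block $b$ carries $(m_{1,b},m_{2,b})$, where $m_{1,0}=m_{1,B}=1$.

\emph{Codebook Construction}: Independently for each block, draw $\bTheta$ and standard Gaussian sequences $\bomega(m_{1,b-1})$, $\bxi(m_{1,b-1},m_{1,b})$ and $\bzeta(m_{1,b-1},m_{1,b},m_{2,b})$.

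\emph{Encoding}: The sender transmits $F_0\bomega$ plus the superposition (\ref{eq:cw}). The relay transmits $F_1\bomega$, using its estimate of $m_{1,b-1}$. A sequence whose energy exceeds $\ell\Omega'$ at the sender, or $\ell\Omega_1'$ at the relay, is replaced by zero. At the end of the block, the relay subtracts $H_1F_0\bomega$ and finds $m_{1,b}$ by Test 1.

\emph{Backward Decoding}: For $b=B,\ldots,1$, the destination already has $m_{1,b}$. It looks for the unique $(m_{1,b-1},m_{2,b})$ that passes Test 3, and passes Test 2 after the contributions of $\bomega$ and $\bxi$ are subtracted.

\emph{Analysis of Probability of Error}: Fix states with energy at most $\ell\Lambda_j$ in each block. Define the error events as in Appendix~\ref{app:rand}, using the outputs that result when both terminals transmit their intended sequences. A candidate with a wrong $m_{1,b-1}$ has all three sequences independent of these outputs, and there are at most $2e^{\ell R}$ such candidates. The other events are bounded as before. Outside an event of exponentially small probability, induction over the blocks shows that all decisions are correct, under any $\eta$-perturbation in each block.

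Apply Lemma~\ref{lem:elim} to the product of $B$ copies of an $(\eta/2)$-net. Under the window constraints, the state energy in a block is at most $(\ell+2w)\Lambda_j$, and $w=o(\ell)$. Hence, for large $n$, the state in each block is an $\eta$-perturbation of a point of the net. We obtain a fixed number $\Gamma$ of codes with average error probability at most $2\eps$ for every admissible state pair.

Finally, let the code index $\gamma$ be part of the message. Choose vectors $z$ and $z_1$ with $\norm{H_1z}>2\sqrt{\Lambda_1}$ and $\norm{H_2z_1}>2\sqrt{\Lambda_0}$. In the first prefix symbol, the sender alone transmits $\gamma\sqrt w\,z$. In the second, the relay alone transmits $\hat\gamma\sqrt w\,z_1$, where $\hat\gamma\in[1:\Gamma]$ is its minimum-distance estimate. Since $\norm{s_{j,i}}\le\sqrt{w\Lambda_j}$, both receivers recover $\gamma$ without error. The prefix has energy $O(w)=o(n)$, so the input constraints hold. The rate of this deterministic code is at least $(1-1/B)R-o(1)$, and $B$ is arbitrary. \qed

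\subsection{Converse Proof}
Let $R$ be achievable by random codes. Fix $N\in\Qset$ and $0<t<1$, and put $r=r_0+r_1$. Independently in each window, draw $S_i=(S_{0,i},S_{1,i})$ i.i.d.\ from $\mathcal N(0,tN)$, conditioned on the two state constraints of that window. Each conditioning event has probability at least $p_n$, where $p_n\to1$. For large $n$,
\begin{align}
\E S_iS_i^T\preceq N\,,\qquad\E[S_i\mid S_1,\ldots,S_{i-1}]=0\,,\qquad
h(\Svec)\ge\frac n2\log\det(2\pi e\,tN)-o(n)\,.
\label{eq:cond}
\end{align}
The first property holds because conditioning multiplies the density by at most $1/p_n$. The second holds because the law is invariant under a change of sign of any one $S_i$. For the third, the entropy of a window of length $w'$ is at least $\log p_n+\frac{w'}2\log\det(2\pi tN)+\frac12\E'Q$. Here $Q$ is chi-square with $w'r$ degrees of freedom, and $\E'$ is its mean after conditioning. By the Cauchy--Schwarz inequality, $\E'Q\ge\E Q-\sqrt{(1-p_n)\E Q^2}=w'r(1-o(1))$.

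Let $\Sigma_n$ be the time-averaged second moment matrix of $(X_i,X_{1,i})$ under this attack, and let $\Sigma_n\to\Sigma$ along a subsequence. Write $Y_i=(Y_{0,i},Y_{1,i})$. Given the message $M$ and the code $\mathcal C$, the past outputs and the past states determine each other. Hence $h(\Yvec|M,\mathcal C)=h(\Svec)$. As $X_{1,i}$ is a function of $\mathcal C$ and the past outputs, for every $\Phi$,
\begin{align}
I(M;\Yvec|\mathcal C)\le\sum_{i=1}^nh\big(H(X_i-\Phi X_{1,i})+S_i\big)-h(\Svec)
\le n\,\psi(HK_{\Sigma_n,\Phi}H^T,N)+\frac{nr}2\log\frac1t+o(n)\,,
\end{align}
where the last step uses (\ref{eq:cond}) and the maximum entropy property. By Fano's inequality, $R\le\psi(HK_\Sigma H^T,N)+\frac r2\log\frac1t$.

Now keep the law of $\Svec_1$, and replace $\Svec_0$ by an independent sequence, obtained by the same conditioning from $\mathcal N(0,tN_0)$, where $N_0\in\Qset_0$. The transmitted signals do not depend on $\Svec_0$, so $\Sigma_n$ is unchanged. From $I(M;\Yvec_0|\mathcal C)\le h(\Yvec_0)-h(\Svec_0)$, and taking the infimum over $N_0$, we get $R\le\overline\sD(\Sigma)+\frac r2\log\frac1t$. Maximizing over $\Sigma$ and letting $t\to1$ for each $N$, we conclude that
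\begin{align}
R\le\inf_{N\in\Qset}\ \max_\Sigma\ \min\left\{\overline\sD(\Sigma)\,,\;\psi(HK_\Sigma H^T,N)\right\}\,.
\end{align}
The inner minimum is concave and upper semicontinuous in $\Sigma$. In $N$ it is the minimum of a constant and a continuous convex function, and so it is continuous and quasi-convex. The minimax theorem exchanges the infimum and the maximum, which completes the proof. \qed

\end{document}
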